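# Instance-Optimal Attention-Error Bounds for Query-Adaptive KV Cache Access

Claude

*Autonomous unpublished manuscript*

## Abstract

Query-adaptive decoding reads some clusters of the key–value (KV) cache and replaces the others by summaries. Lian, Zhai and Liu (2026) choose these clusters using an upper bound on the attention-output error. We sharpen their bound on the same data and then study the best bound that a given summary allows. When each cluster stores the radius of its values about their mean, we determine the set of possible outputs exactly. From it we derive a polynomial-time bound within a factor $\sqrt{\pi/2}\approx1.253$ of the best guarantee of any estimator, up to a correction that vanishes when the error is small relative to the value radii. We also give an access rule that attains this factor while reading only a constant times as many clusters as a clairvoyant rule, on every cache. The factor cannot be lowered unless P = NP, and the rule's logarithmic number of rounds is necessary. For the unchanged summaries and estimator of Lian et al., both guarantees hold up to absolute constants.

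## 1 Introduction

Long-context decoding spends much of its time reading the KV cache. Cluster-based methods reduce this cost by expanding a few clusters for each query and using one representative for each remaining cluster. RefineKV (Lian et al., 2026) bases this choice on an error bound whose clusterwise terms serve as risk scores.

That bound leaves a first question: *what is the smallest error that the summaries can guarantee?* With the deployed summaries, Lian et al. report that their bound exceeds the trivial one on more than 99% of heads. We give a closed-form replacement that is always below the trivial bound, and a reweighted estimator that is exactly minimax under a common bound on value norms (Theorem 3.1). We then treat each summary individually. Theorem 3.2 gives the exact worst-case error of any estimate, and Theorem 3.3 approximates the optimum in polynomial time.

A second question follows: *how many clusters must be read to guarantee a given error?* Each expansion changes both the normalizer and the estimated output, so the scores change as reading proceeds. Lian et al. leave such re-scoring to future work. Theorem 4.1 gives a re-scoring rule that competes with the best expansion set chosen with full knowledge of the cache. Theorem 5.1 shows that its error factor and its number of rounds are optimal. In contrast, the RefineKV ranking can require every cluster when two suffice.

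## 2 Motivation: From Valid Bounds to Optimal Bounds

Fix one head and one query $q$. Write $s_i=q^\top k_i/\sqrt d$, $Z=\sum_i e^{s_i}$ and $o=Z^{-1}\sum_i e^{s_i}v_i\in\mathbb R^{d_v}$. Norms are Euclidean, and $B(y,r)$ is a closed ball.

The cache is partitioned into $m$ clusters of even size. Evenness is needed only for optimality claims, since duplicating all tokens extends the error bounds to any sizes. A cluster $C$ has mean logit $s_C$, mean value $\bar v_C$, and
$$z_C=\sum_{i\in C}e^{s_i},\qquad v_C=\frac1{z_C}\sum_{i\in C}e^{s_i}v_i,\qquad \hat z_C=|C|e^{s_C}.$$
Its summary contains $|C|$, $s_C$, $\bar v_C$, a bound $\delta_C\ge\max_{i\in C}|s_i-s_C|$, and one positive scalar for the values:

- The **norm summary**, used by RefineKV, stores $V_C\ge\max_{i\in C}\|v_i\|$. Put $V_{\max}=\max_C V_C$.
- The **centered summary** stores $r_C\ge\max_{i\in C}\|v_i-\bar v_C\|$. Put $r_{\min}=\min_C r_C$.

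Throughout, $S$ is the set of expanded clusters and $U$ is its complement. Define
$$\hat Z_S=\sum_{C\in S}z_C+\sum_{C\in U}\hat z_C,\qquad \bar Z_S=\sum_{C\in S}z_C+\sum_{C\in U}\hat z_C\cosh\delta_C,\qquad N_S=\sum_{C\in S}z_Cv_C .$$
RefineKV returns $\hat o_S=(N_S+\sum_U\hat z_C\bar v_C)/\hat Z_S$. Its main bound (their Eq. 4) is
$$\|o-\hat o_\emptyset\|\le2\sum_C R_C,\qquad R_C=\hat z_C\left(\frac{V_{\max}(\cosh\delta_C-1)}{\bar Z_\emptyset}+\frac{V_C\tanh(\delta_C/2)}{\hat Z_\emptyset}\right).\tag{1}$$

Let $K_S$ be the set of outputs of all lists of logits and values that satisfy the summaries and agree with the cache on $S$. Let $\operatorname{rad}(S)$ be the radius of the smallest ball containing $K_S$. This is the best guarantee available to any estimator after reading $S$. Define
$$\mathrm{OPT}_\varepsilon=\min\{|S|:\operatorname{rad}(S)\le\varepsilon\}.$$

Algorithms in this paper are deterministic. If an algorithm stops after reading $S$, it gives the same answer on every cache defining $K_S$. Hence **every algorithm that guarantees error $\varepsilon$ expands at least $\mathrm{OPT}_\varepsilon$ clusters of the given cache.**

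## 3 Deciding What Is Known: From Summaries to Optimal Risk Scores

### 3.1 A Sharper Closed Form

**Theorem 3.1.** *For norm summaries and every $S$, the following hold.*

*(a)* $\displaystyle\|o-\hat o_S\|\le\frac2{\bar Z_S}\sum_{C\in U}\hat z_C\Big(V_{\max}(\cosh\delta_C-1)+V_C\tanh\frac{\delta_C}2\Big)<2V_{\max}.$

*(b) The estimator $\tilde o_S=(N_S+\sum_U\hat z_Ce^{-\delta_C}\bar v_C)/\bar Z_S$ satisfies*
$$\|o-\tilde o_S\|\le\frac1{\bar Z_S}\sum_{C\in U}\hat z_C\Big(V_{\max}(\cosh\delta_C-1)+V_C(1-e^{-\delta_C})\Big)<V_{\max}.$$

*(c) If all $V_C$ equal $V$, the bound in (b) is $V\sum_U\hat z_C\sinh\delta_C/\bar Z_S$. It equals $\operatorname{rad}(S)$ whenever the unexpanded mean values are zero.*

Since $\bar Z_S\ge\hat Z_S$, part (a) improves (1) term by term for the same estimator. Part (b) improves (a) term by term.

### 3.2 The Exact Attention Error

For centered summaries, put
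$$w_C=\hat z_Cr_C\sinh\delta_C,\qquad h_C=\hat z_C(\cosh\delta_C-1),\qquad \phi_C(a)=\hat z_C\int_0^{\delta_C}(r_C\cosh t+a\sinh t)_+\,dt .$$
We abbreviate sums as $w(U)=\sum_{C\in U}w_C$, and set
$$\rho_S=\frac{w(U)}{\bar Z_S},\qquad \bar o_S=\frac{N_S+\sum_U\hat z_C\cosh\delta_C\,\bar v_C}{\bar Z_S}.$$

**Theorem 3.2.** *For centered summaries and every $S$, the following hold.*

*(a) An estimate $y$ has worst-case error at most $\varepsilon$ if and only if, for every unit vector $u$,*
$$\hat Z_S\big(\langle u,\hat o_S-y\rangle-\varepsilon\big)+\sum_{C\in U}\phi_C\big(\langle u,\bar v_C-y\rangle-\varepsilon\big)\le0.\tag{2}$$

*(b) $K_S$ contains $B(\bar o_S,\rho_S)$. The two sets are equal if and only if*
$$\big(\|\bar v_C-\bar o_S\|+\rho_S\big)\tanh\delta_C\le r_C\quad\text{for all }C\in U.\tag{3}$$

Condition (3) can be checked from the summaries and the expanded clusters. When it holds, the optimal estimator simply adds $\log\cosh\delta_C$ to the logit of each representative.

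### 3.3 A Risk Score for Every Summary

A sum of clusterwise norms treats all cluster errors as if they could point in the same direction. To avoid this loss, we measure all clusters in one shared seminorm. Let $X$ range over positive semidefinite matrices of trace one, and write $\|a\|_X=(a^\top Xa)^{1/2}$. Define
$$\psi_C(s)=\frac{\hat z_C}2\int_0^{\delta_C}\Big(r_C\cosh t+\sqrt{r_C^2\cosh^2t+s^2\sinh^2t}\Big)dt,$$
$$\Gamma_U(y)=\max_X\sum_{C\in U}\psi_C(\|\bar v_C-y\|_X),\qquad \Lambda_U(y)=\max_X\sum_{C\in U}h_C\|\bar v_C-y\|_X .$$
Both objectives are concave in $X$. Put $\kappa=\sqrt{\pi/2}$.

For norm summaries, put $\sigma_C=(V_C^2-\|\bar v_C\|^2)^{1/2}$, $\sigma_{\min}=\min_C\sigma_C$ and $w'_C=\hat z_C\sigma_C\sinh\delta_C$.

**Theorem 3.3 (instance-optimal bound).**

*(a) For centered summaries, let $E_S=\Gamma_U(\hat o_S)/\hat Z_S$. There is an estimator $o_S^\star$ with $\|o-o^\star_S\|\le E_S$, and*
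$$\operatorname{rad}(S)\le E_S\le\kappa\,\frac{\bar Z_S}{\hat Z_S}\operatorname{rad}(S)\le\frac{\kappa\operatorname{rad}(S)}{1-\operatorname{rad}(S)/r_{\min}}.$$

*(b) For norm summaries with $d_v\ge2$, let $E'_S=(w'(U)+\Lambda_U(\hat o_S))/\hat Z_S$. The RefineKV estimator satisfies*
$$\|o-\hat o_S\|\le E'_S\le\frac{(2+2\kappa)\operatorname{rad}(S)}{1-2\operatorname{rad}(S)/\sigma_{\min}}.$$

*The last inequality requires $\operatorname{rad}(S)<r_{\min}$ in (a), and $2\operatorname{rad}(S)<\sigma_{\min}$ in (b). The quantities $E_S$, $E'_S$ and $o^\star_S$ are computable to any precision in polynomial time.*

Appendix A contains the derivations.

## 4 Instance-Optimal Risk-Guided KV Access

**Pipeline overview.** The scores depend on the location of the output, which is unknown before reading. We therefore work in stages $k=1,2,4,\dots$, each with two rounds of reads. The first round locates the output, and the second re-scores the clusters around that location. Fix $\gamma\in(0,1/2]$ and let $\mathcal P_k=\{x\in[0,1]^m:\sum_Cx_C\le k\}$. If $10k\ge m$, stage $k$ expands everything instead.

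**Round 1.** Let $\theta$ be the $10k$-th largest $h_C$, and put $h'_C=\min(h_C,\theta)$. Choose $x\in\mathcal P_k$ minimizing the convex function
$$P(x)=\max_X\sum_{C,C'}h'_Ch'_{C'}(1-x_C-x_{C'})_+\|\bar v_C-\bar v_{C'}\|_X .$$
Expand the $10k$ clusters with largest $h_C$, the $k$ clusters with largest $w_C$, and those with $x_C\ge1/4$. Set $y=\hat o_S$.

**Round 2.** Choose $x\in\mathcal P_k$ minimizing $\max_X\sum_C(1-x_C)\psi_C(\|\bar v_C-y\|_X)$. Expand the clusters with $x_C\ge\gamma$.

**Stopping rule.** Let $\eta=\varepsilon/r_{\min}$ and
$$f=\frac{(\kappa+\eta)(1+53\eta)}{(1-2\eta)(1-\gamma)} .$$
Before the first stage and after each stage, return $o^\star_S$ if $E_S\le(1+\gamma)f\varepsilon$.

**Theorem 4.1 (instance-optimal access).**

*(a) For every cache with centered summaries and $\eta\le1/5$, this polynomial-time rule guarantees error at most*
$$\big(\sqrt{\pi/2}+O(\eta+\gamma)\big)\varepsilon .$$
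*It expands at most $(60+4/\gamma)\,\mathrm{OPT}_\varepsilon$ clusters in $O(\log(1+\mathrm{OPT}_\varepsilon))$ rounds.*

*(b) For every cache with norm summaries, $d_v\ge2$ and $\varepsilon\le\sigma_{\min}/10$, a variant using only Round 1 guarantees $\|o-\hat o_S\|=O(\varepsilon)$. It expands at most $60\,\mathrm{OPT}_\varepsilon$ clusters.*

**A sorting rule.** Two cases need no convex program. Expand clusters in decreasing order of $w_C$ and stop when $\rho_S\le\varepsilon$. After each read, this test requires updating only two scalars.

**Theorem 4.2.** *Let $\eta<1$.*

*(a) For centered summaries, the sorting rule expands at most $\lceil\mathrm{OPT}_\varepsilon/(1-\eta)\rceil$ clusters. If (3) holds when it stops, then $\|o-\bar o_S\|\le\varepsilon$.*

*(b) For norm summaries with a common bound $V$, run the rule with $r_C=V$. Then $\|o-\tilde o_S\|\le\varepsilon$ always. The same count holds with $\mathrm{OPT}_\varepsilon$ evaluated on the given keys and query and worst-case values.*

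Appendix B proves both theorems.

## 5 Lower Bounds and Comparisons

**Theorem 5.1.** *Consider centered summaries.*

*(a) **Error factor.** Fix $1\le\lambda<\sqrt{\pi/2}$ and $\eta_0>0$. Unless P = NP, no polynomial-time algorithm guarantees error $\lambda\varepsilon$ while expanding at most a finite multiple of $\mathrm{OPT}_\varepsilon$ clusters. This holds even when $\eta\le\eta_0$.*

*(b) **Rounds.** Fix $\lambda\ge1$, an integer $c\ge1$ and $0<\varepsilon<1/(2\lambda)$. Guaranteeing error $\lambda\varepsilon$ with at most $c\,\mathrm{OPT}_\varepsilon$ expansions requires $\Omega(\log m/\log 4c)$ rounds in the worst case. This holds even when all radii are $1$.*

*(c) **Small radii.** Fix $\lambda\ge1$. If $\eta$ is unrestricted, every algorithm guaranteeing error $\lambda\varepsilon$ expands at least $m/4$ clusters on some input with $\mathrm{OPT}_\varepsilon\le1$.*

*(d) **Sorting.** For every $k\ge1$ and $\eta\in(0,1)$, every algorithm guaranteeing error $\varepsilon$ expands at least $\lceil k/(1-\eta)\rceil$ clusters on some cache with $\mathrm{OPT}_\varepsilon=k$. This cache satisfies (3) for all $S$.*

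The gains over RefineKV are unbounded, both in error and in reads.

**Proposition 5.2.**

*(a) For every $d_v\ge2$ there are summaries on which the bound (1) is at least $2/5$, while $E_\emptyset,E'_\emptyset\le d_v^{-1/2}$.*

*(b) For every $m\ge3$ and $0<\varepsilon<1/3$ there is a cache with all $V_C=1$ and $\mathrm{OPT}_\varepsilon\le2$ on which expansion in decreasing order of $R_C$ reaches $\operatorname{rad}(S)\le\varepsilon$ only after all $m$ clusters.*

The proofs are in Appendix C.

## 6 Related Works

**Error bounds for cluster summaries.** The closest work is RefineKV (Lian et al., 2026), from which we take the setting and the two inequalities in (4). TILT (Hao et al., 2026) stores a centered value radius and refines chunks greedily under a clusterwise bound. Its mass term also stays constant on the example of Proposition 5.2(a). Exact error identities like (5) appear in ClusterAttention (Nordenram and Dittmann, 2026) and SIEVE (Nguyen et al., 2027). TILT and COBS (Tian et al., 2026) also store covariances, which our model excludes. We know of no earlier comparison with the optimal error of a given summary or the optimal expansion set of a given cache.

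**Certified attention.** CANOPY (Lin et al., 2026) certifies retained mass by opening nodes in order of their mass upper bounds. Our sorting rule is of this type. Li (2026) obtains probabilistic certificates by sampling. Ataei (2026) proves Grothendieck-type hardness for verifying attention when a query and a key vary jointly. Our query is fixed, and the hardness comes from the value vectors.

**Optimal recovery and uncertain inputs.** The quantity $\operatorname{rad}(S)$ is the radius of information from optimal recovery (Micchelli and Rivlin, 1977). Comparison with the best query set goes back to Kahan (1991), and Khanna and Tan (2001) study uncertain scalar sums. The Gaussian argument below extends the $\pi/2$ theorem of Rietz (1974) and Nesterov (1998) from sums of segments to the asymmetric sets produced by softmax. The quadratic majorant is the one behind Scarf's (1958) mean–variance bound. Round 1 adapts the overlapping-subsets argument from resilient mean estimation (Steinhardt et al., 2018).

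## 7 Limitations and Future Work

**Implementation.** We report no experiments. The convex programs are polynomial-time algorithms and are not proposed as decoding kernels. Their constants are not optimized. Reads are counted in clusters, which matches token cost for equal cluster sizes.

**Information model.** Optimality is relative to the summaries of Section 2, with the scalars treated as upper bounds. Richer summaries, or sampling with a failure probability, can do better. We treat one head and do not track errors across layers.

**Remaining gaps.** The best polynomial-time factor for norm summaries is open. So is the approximability of $\operatorname{rad}(S)$ when it is large relative to the value radii.

## 8 Conclusion

Centered summaries admit an exact description of the possible attention outputs. For small tolerances, it yields an error bound and an access rule that are near-optimal on every cache. The best error factor achievable by a competitive polynomial-time rule is $\sqrt{\pi/2}$, unless P = NP.

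## Appendix A. Derivation of the error bounds

### A.1 Setup

Within a cluster, $\mathbb E_C$ denotes the token average, $x_i=s_i-s_C$, and $m_C=\mathbb E_Ce^x=z_C/\hat z_C$. Lian et al. (2026, Appendix A) prove
$$1\le m_C\le\cosh\delta_C,\qquad\|v_C-\bar v_C\|\le2V_C\tanh(\delta_C/2).\tag{4}$$
In particular, $\hat Z_S\le Z\le\bar Z_S=\hat Z_S+h(U)$.

Call a cluster *flat* if all $x_i=0$. Call it *extreme* if half of the $x_i$ equal $\delta_C$ and half equal $-\delta_C$. Making all unexpanded clusters flat shows that $\hat o_S\in K_S$.

### A.2 Decomposition of the output

For every reference point $y$, direct expansion gives
$$Z(o-y)=\hat Z_S(\hat o_S-y)+g(y),\qquad g(y)=\sum_{C\in U}\big[(z_C-\hat z_C)(\bar v_C-y)+z_C(v_C-\bar v_C)\big].\tag{5}$$

**Proof of Theorem 3.1.** (a) Regroup (5) at $y=\hat o_S$ and add $(\bar Z_S-Z)(o-\hat o_S)$ to both sides:
$$\bar Z_S(o-\hat o_S)=(\bar Z_S-Z)(o-\hat o_S)+\sum_U(z_C-\hat z_C)(v_C-\hat o_S)+\sum_U\hat z_C(v_C-\bar v_C).$$
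In the first two terms, the coefficients are nonnegative and sum to $h(U)$, and each vector has norm at most $2V_{\max}$. Bound the last term by (4). The strict inequality follows from $\tanh(\delta_C/2)<1$.

(b) From the definition of $\tilde o_S$,
$$\bar Z_S(o-\tilde o_S)=\sum_U\hat z_C\Big(\mathbb E_C\big[(e^x-e^{-\delta_C})v\big]+(\cosh\delta_C-m_C)\,o\Big).$$
Since $e^{x_i}\ge e^{-\delta_C}$, the expression in parentheses has norm at most
$$V_C(m_C-e^{-\delta_C})+V_{\max}(\cosh\delta_C-m_C).$$
This is largest at $m_C=1$, where it is less than $V_{\max}\cosh\delta_C$.

(c) Make every unexpanded cluster extreme. For a fixed unit vector $u$, give the upper half value $Vu$ and the lower half value $-Vu$. Replacing $u$ by $-u$ preserves the summaries and moves the output by $2V\sum_U\hat z_C\sinh\delta_C/\bar Z_S$. This matches the upper bound from (b). ∎

### A.3 Reducing a cluster to two tokens

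**Lemma A.1.** *Under a centered summary, the attainable pairs $(z_C,\ z_C(v_C-\bar v_C))$ are exactly*
$$(\hat z_C\cosh t,\ \hat z_Cr_C\sinh t\cdot\xi),\qquad 0\le t\le\delta_C,\quad\|\xi\|\le1 .$$

The proof is in A.6. Let $G_U(y)$ be the set of attainable vectors $g(y)$. By the lemma,
$$G_U(y)=\Big\{\sum_U\hat z_C\big[(\cosh t_C-1)(\bar v_C-y)+r_C\sinh t_C\,\xi_C\big]:\ 0\le t_C\le\delta_C,\ \|\xi_C\|\le1\Big\}.$$
The function $t\mapsto a(\cosh t-1)+r\sinh t$ vanishes at $0$. Its derivative $\cosh t\,(r+a\tanh t)$ can change sign only from positive to negative. Its maximum on $[0,\delta]$ is therefore the integral of the positive part of that derivative. Thus, for every $u$,
$$\max_{g\in G_U(y)}\langle u,g\rangle=\sum_U\hat z_C\int_0^{\delta_C}\big(r_C\|u\|\cosh t+\langle u,\bar v_C-y\rangle\sinh t\big)_+dt.\tag{6}$$
Taking $X=uu^\top$ for unit $u$ also gives
$$\|g(y)\|\le w(U)+\Lambda_U(y).\tag{7}$$

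**Proof of Theorem 3.2.** (a) We have $\|o-y\|\le\varepsilon$ exactly when $Z\langle u,o-y-\varepsilon u\rangle\le0$ for all unit $u$. Apply (5) with reference point $y+\varepsilon u$, and maximize over caches using (6).

(b) Taking all $t_C=\delta_C$ and a common $\xi$ gives $B(\bar o_S,\rho_S)\subseteq K_S$. Now put $y=\bar o_S$ and $\varepsilon=\rho_S$ in (2). Without the positive parts, its left side would equal $w(U)-\rho_S\bar Z_S=0$. Hence (2) holds exactly when no integrand is negative before truncation. Requiring this for every unit $u$ and every $t\le\delta_C$ gives (3). ∎

### A.4 Comparing the score with the optimal error

Write $\operatorname{rad}G$ for the radius of the smallest ball containing a set $G$.

**Lemma A.2 (core lemma).** *For every $y$,*
$$\operatorname{rad}G_U(y)\le\Gamma_U(y)\le\kappa\operatorname{rad}G_U(y).$$
*The second inequality also holds when radii $r_C$ are zero.*

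The proof is in A.5. It constructs a point $g_0$ with $G_U(y)\subseteq B(g_0,\Gamma_U(y))$.

**Proof of Theorem 3.3.** (a) Let $G=G_U(\hat o_S)$. By (5), $G$ consists of the vectors $Z(o-\hat o_S)$ over consistent caches. Both $G$ and $K_S-\hat o_S$ contain $0$.

Since $\hat Z_S\le Z\le\bar Z_S$, convexity shows that any ball containing $G$ contains $\hat Z_S(K_S-\hat o_S)$. Likewise, any ball containing $K_S-\hat o_S$ contains $G/\bar Z_S$. Therefore
$$\operatorname{rad}G/\bar Z_S\le\operatorname{rad}(S)\le\operatorname{rad}G/\hat Z_S,\tag{8}$$
and $o^\star_S=\hat o_S+g_0/\hat Z_S$ has error at most $E_S$. Lemma A.2 and (8) give
$$\Gamma_U(\hat o_S)\le\kappa\bar Z_S\operatorname{rad}(S).\tag{9}$$
Finally, $h_C\le w_C/r_{\min}$ and $\rho_S\le\operatorname{rad}(S)$, so
$$1-\hat Z_S/\bar Z_S=h(U)/\bar Z_S\le\operatorname{rad}(S)/r_{\min}.\tag{10}$$

(b) We have $|e^{x_i}-\cosh\delta_C|\le\sinh\delta_C$ and $\mathbb E_C\|v-\bar v_C\|^2\le\sigma_C^2$. Hence
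$$\|z_C(v_C-\bar v_C)\|=\hat z_C\big\|\mathbb E_C[(e^x-\cosh\delta_C)(v-\bar v_C)]\big\|\le w'_C .$$
So (7) holds with $w'$ in place of $w$, and (5) gives $\|o-\hat o_S\|\le E'_S$.

For the converse, let $\Pi_C$ be the orthogonal projection onto a hyperplane orthogonal to $\bar v_C$. For unit $u$, extreme clusters with values $\bar v_C\pm\sigma_C\Pi_Cu$ on their two halves are admissible. Reversing $u$ moves the output by $2\|\sum_Uw'_C\Pi_Cu\|/\bar Z_S$. The matrix $\sum_Uw'_C\Pi_C$ has trace $(d_v-1)w'(U)$, so it has an eigenvalue at least $w'(U)/2$.

Caches with constant values in each unexpanded cluster are also admissible. They correspond to $r_C=0$, where $\Gamma_U=\Lambda_U/2$, and (9) applies to them. Together these two families give
$$w'(U)\le2\bar Z_S\operatorname{rad}(S),\qquad\Lambda_U(\hat o_S)\le2\kappa\bar Z_S\operatorname{rad}(S).\tag{11}$$
Use $h(U)\le w'(U)/\sigma_{\min}$ to bound $\bar Z_S/\hat Z_S$ as in (10). Computation is treated in B.3. ∎

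### A.5 Proof of core lemma

Put $D_C=\bar v_C-y$ and $F(X)=\sum_U\psi_C(\|D_C\|_X)$.

*First inequality.* For $b>0$, $\mu=\sqrt{b^2+s^2}$ and every real $a$,
$$(a+b)_+\le\frac{(a+b+\mu)^2}{4\mu}=\frac{b+\mu}2+\frac{b+\mu}{2\mu}\,a+\frac{a^2-s^2}{4\mu}.$$
Fix $X$ and a unit vector $u$. Apply this inside (6) with $a=\langle u,D_C\rangle\sinh t$, $b=r_C\cosh t$ and $s=\|D_C\|_X\sinh t$. Define
$$g_0=\sum_U\hat z_C\Big(\int_0^{\delta_C}\frac{b+\mu}{2\mu}\sinh t\,dt\Big)D_C,\qquad M=\sum_U\hat z_C\Big(\int_0^{\delta_C}\frac{\sinh^2t}{4\mu}\,dt\Big)D_CD_C^\top .$$
Neither depends on $u$. Every $g\in G_U(y)$ satisfies $\langle u,g-g_0\rangle\le F(X)+u^\top Mu-\operatorname{tr}(MX)$, and hence
$$\|g-g_0\|\le F(X)+\lambda_{\max}(M)-\operatorname{tr}(MX).\tag{12}$$
Direct differentiation gives $M=\nabla F(X)$. At a maximizer of $F$, first-order optimality gives $\lambda_{\max}(M)=\operatorname{tr}(MX)$. The right side of (12) then equals $\Gamma_U(y)$.

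*Second inequality.* Suppose $G_U(y)\subseteq B(p,R)$, and let $u\sim\mathcal N(0,X)$. The left side of (6) is at most $\langle u,p\rangle+R\|u\|$, whose expectation is $R\,\mathbb E\|u\|$. By Lemma A.3 below, the right side has expectation at least $F(X)\,\mathbb E\|u\|/\kappa$. Thus $F(X)\le\kappa R$ for every $X$. ∎

### A.6 Proof of technical lemmas

**Proof of Lemma A.1.** By (4), $m_C=\cosh t$ for some $t\in[0,\delta_C]$. Split the tokens into upper and lower halves by logit. Let $a\ge b$ be the means of $e^x$ on these halves, so that $(a+b)/2=\cosh t$. The means of $x$ on the two halves sum to zero, so Jensen's inequality gives $ab\ge1$. Consequently
$$\frac{a-b}2=\sqrt{\cosh^2t-ab}\le\sinh t .$$
If $\mu$ is a median of $e^x$, then
$$\|\mathbb E_C[e^x(v-\bar v_C)]\|=\|\mathbb E_C[(e^x-\mu)(v-\bar v_C)]\|\le r_C\,\mathbb E_C|e^x-\mu|=r_C\frac{a-b}2 .$$
So every attainable pair has the stated form. Conversely, $(t,\xi)$ is attained by giving half the tokens logit $s_C+t$ and value $\bar v_C+r_C\xi$, and the other half logit $s_C-t$ and value $\bar v_C-r_C\xi$. ∎

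**Lemma A.3.** *Let $u\sim\mathcal N(0,X)$ with $\operatorname{tr}X=1$, and let $\nu=\mathbb E\|u\|$. For every $b\ge0$ and every vector $D$,*
$$\mathbb E\big(b\|u\|+\langle u,D\rangle\big)_+\ge\frac\nu{2\kappa}\Big(b+\sqrt{b^2+\|D\|_X^2}\Big).$$

**Proof.** The case $\|D\|_X=0$ is immediate. Otherwise scale so that $\omega=\langle u,D\rangle$ is standard normal. By the symmetry $u\mapsto-u$, the left side equals $\nu(b+Q)/2$, where
$$Q=\nu^{-1}\,\mathbb E\max(|\omega|,b\|u\|).$$
We must show $b+Q\ge T(b)$, where $T(b)=(b+\sqrt{1+b^2})/\kappa$. This function is convex, with $T(0)=1/\kappa$, $T(0.5)<1.292$ and $T(0.9)<1.792$. Since $\nu\le1$ and $\mathbb E|\omega|=1/\kappa$, we have $Q\ge\max(1/\kappa,b)$.

*Case $b\le0.5$.* The affine function $b+1/\kappa$ equals $T$ at $0$ and exceeds $1.297$ at $0.5$. It therefore dominates $T$ on this interval.

*Case $b\ge0.9$.* The ratio $T(b)/b$ is decreasing and is below $2$ at $0.9$. So $b+Q\ge2b\ge T(b)$.

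*Case $0.5\le b\le0.9$.* Let $t_0<0.675$ be the median of $|\omega|$, and let $A=\{|\omega|\le t_0\}$. Then
$$a_0:=\mathbb E\big[|\omega|\mathbf 1_{A^c}\big]=e^{-t_0^2/2}/\kappa,\qquad a_0^2>0.4 .$$
The variances of $\|u\|$ and $\mathbf 1_A$ are $1-\nu^2$ and $1/4$. Bounding their covariance by Cauchy–Schwarz gives
$$\nu Q\ge a_0+b\,\mathbb E\big[\|u\|\mathbf 1_A\big]\ge a_0+\frac b2\Big(\nu-\sqrt{1-\nu^2}\Big).$$
Cauchy–Schwarz in $\mathbb R^2$ gives $a_0\ge\nu\sqrt{a_0^2-b^2/4}+\frac b2\sqrt{1-\nu^2}$. Hence
$$b+Q\ge\tfrac32b+\sqrt{0.4-b^2/4}.$$
The right side is concave, exceeds $1.33$ at $0.5$, and exceeds $1.794$ at $0.9$. It therefore dominates $T$ on the interval. ∎

## Appendix B. Access rule details

### B.1 Proof of Theorem 4.1

From its definition, $\psi_C(s)\ge\max(w_C,h_Cs/2)$, and $\psi_C$ is $h_C/2$-Lipschitz. Also $\|\cdot\|_X\le\|\cdot\|$. Thus $\Gamma_U$ is $h(U)/2$-Lipschitz in $y$, and $\Lambda_U$ is $h(U)$-Lipschitz.

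**Part (a).** The stopping rule and Theorem 3.3 give the error guarantee. If $\mathrm{OPT}_\varepsilon=0$, then $E_\emptyset\le\kappa\varepsilon/(1-\eta)\le f\varepsilon$, and nothing is read. Otherwise we show that any stage with $k\ge\mathrm{OPT}_\varepsilon$ ends the run. We may assume $10k<m$.

*The optimal set.* Let $S^*$ attain $\mathrm{OPT}_\varepsilon$, with complement $U^*$. Put $\eta'=\eta/(1-\eta)\le1/4$ and $A=(\kappa+\eta)/(1-\eta)$. By (10), $h(U^*)\le\eta\bar Z_{S^*}$. It follows that
$$\bar Z_{S^*}\le Z/(1-\eta),\qquad h(U^*)\le\eta'Z .$$
Both $o$ and $\hat o_{S^*}$ lie in $K_{S^*}$, so they are within $2\varepsilon$ of each other. By (9) and the Lipschitz bound,
$$\Gamma_{U^*}(o)\le(\kappa+\eta)\varepsilon\bar Z_{S^*}\le A\varepsilon Z.\tag{13}$$

*Round 1.* Let $U_1$ be the unexpanded set after this round. We claim
$$w(U_1)\le w(U^*),\qquad h(U_1)\le h(U^*),\qquad\Lambda_{U_1}(o)\le10\,\Lambda_{U^*}(o).\tag{14}$$
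The first two hold because the $k$ largest terms of each kind were removed. The third is trivial if $\theta=0$.

Otherwise let $H=\sum_Ch'_C\ge10k\theta$ and $W=\{C:x_C<1/4\}$. At most $4k$ clusters lie outside $W$, so $h'(W\cap U^*)\ge H-5k\theta\ge H/2$. Optimality of $x$ and the triangle inequality through $o$ give
$$P(x)\le P(\mathbf 1_{S^*})\le2H\Lambda_{U^*}(o).$$
Pairs in $W$ satisfy $1-x_C-x_{C'}>1/2$. Hence, for every $X$,
$$\begin{aligned}\frac H2\sum_{C\in W}h'_C\|\bar v_C-o\|_X&\le\sum_{C\in W,\ C'\in W\cap U^*}h'_Ch'_{C'}\big(\|\bar v_C-\bar v_{C'}\|_X+\|\bar v_{C'}-o\|_X\big)\\&\le2P(x)+H\Lambda_{U^*}(o)\le5H\Lambda_{U^*}(o).\end{aligned}$$
Since $U_1\subseteq W$ and $h'=h$ on $U_1$, this proves (14).

Every state with $U\subseteq U_1$ now has $\hat Z_S\ge(1-\eta')Z\ge3Z/4$. Applying (5) and (7) at $y=o$, and then (13) and (14), gives
$$\|o-\hat o_S\|\le\frac{w(U)+\Lambda_U(o)}{\hat Z_S}\le\frac{21\,\Gamma_{U^*}(o)}{\hat Z_S}\le28A\varepsilon.\tag{15}$$

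*Round 2.* Let $S_2,U_2$ be the final state. The point $\mathbf 1_{S^*}$ is feasible for the second program. By (13) and (15), the minimum is therefore at most
$$\Gamma_{U^*}(y)\le(1+14\eta')A\varepsilon Z .$$
Every $C\in U_2$ has $1-x_C>1-\gamma$, so $\Gamma_{U_2}(y)\le\Gamma_{U^*}(y)/(1-\gamma)$. By (15), $\|y-\hat o_{S_2}\|\le56A\varepsilon$. The Lipschitz bound then yields
$$E_{S_2}\le\frac{(1+42\eta')A\varepsilon}{(1-\gamma)(1-\eta')}\le f\varepsilon,$$
and the rule stops.

*Cost.* Stage $k$ expands at most $(15+1/\gamma)k$ clusters. The last stage has $k<2\,\mathrm{OPT}_\varepsilon$, so the values of $k$ sum to less than $4\,\mathrm{OPT}_\varepsilon$. Each stage has at most two rounds.

**Part (b).** Use $w'$ in place of $w$, omit Round 2, and return $\hat o_S$ once $E'_S\le70\varepsilon$. If $\mathrm{OPT}_\varepsilon=0$, Theorem 3.3(b) shows that the rule stops at once.

Otherwise (11) gives $w'(U^*)\le2\varepsilon\bar Z_{S^*}$, and so $h(U^*)\le\bar Z_{S^*}/5$. Thus $\bar Z_{S^*}\le5Z/4$ and $h(U^*)\le Z/4$. By (11) and the Lipschitz bound, $\Lambda_{U^*}(o)\le(2\kappa+2/5)\varepsilon\bar Z_{S^*}$.

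The proof of (14) is unchanged. For $k\ge\mathrm{OPT}_\varepsilon$ it gives $w'(U_1)+\Lambda_{U_1}(o)\le39\varepsilon Z$. As in (15), $\|o-\hat o_S\|\le52\varepsilon$, and hence
$$E'_S\le\tfrac43(39+13)\varepsilon<70\varepsilon .$$
The count is as before, with $15k$ expansions per stage. ∎

### B.2 Proof of Theorem 4.2

Define the gain of cluster $C$ by
$$a_C=w_C-\varepsilon(\hat z_C\cosh\delta_C-z_C)\in[(1-\eta)w_C,\ w_C].$$
Then
$$\rho_S\le\varepsilon\iff a(S)\ge\sum_Cw_C-\varepsilon\bar Z_\emptyset.\tag{16}$$
Let $S^*$ be any set with $\rho_{S^*}\le\varepsilon$. Put $k=|S^*|$ and $\ell=\lceil k/(1-\eta)\rceil$. We may assume $1\le\ell<m$. Let $T$ consist of the first $\ell$ clusters in the sorted order. Let $\theta$ be the smallest $w_C$ in $T$, and let $j=|T\cap S^*|$. Then
$$a(T)-a(S^*)\ge(\ell-j)(1-\eta)\theta-(k-j)\theta\ge0 .$$
So the rule stops within $\ell$ expansions.

For (a), Theorem 3.2(b) shows that an optimal set has $\rho_{S^*}\le\varepsilon$, and it also gives the error bound. For (b), $\rho_S$ does not depend on the values. By Theorem 3.1, it bounds the error of $\tilde o_S$ for all values and equals $\operatorname{rad}(S)$ when the values are zero. ∎

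### B.3 Computation

The inputs $\varepsilon,\gamma,\hat z_C,e^{\delta_C},r_C,V_C,\bar v_C$ and the contributions of expanded clusters are rational. The substitution $\tau=\tanh t$ reduces $\psi_C$, $g_0$ and $M$ to elementary and elliptic integrals. These can be evaluated to $p$ bits in polynomial time (Carlson, 1995).

Each optimization is a concave maximization over $X$, or a convex minimization of such a maximum over $\mathcal P_k$. The ellipsoid method solves these to additive error $2^{-p}$ in time polynomial in $p$ and the input length (Grötschel et al., 1988).

Inequality (12) holds for every $X$, so an approximate maximizer still gives a valid bound. Since $r_C>0$, the gradient of $F$ has a Lipschitz constant of polynomial bit length. Polynomially many bits therefore make $\lambda_{\max}(M)-\operatorname{tr}(MX)$ as small as required. The slack in the stopping thresholds absorbs these numerical errors.

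## Appendix C. Proofs of the lower bounds and comparisons

### C.1 Proof of Theorem 5.1(a)

Briët, Regev and Saket (2015, Theorem 1.3 and Section 4.1) prove the following. For every fixed $1\le\lambda'<\sqrt{\pi/2}$, it is NP-hard to approximate
$$L=\max_{x\in\{\pm1\}^n}\Big\|\sum_jx_jD_j\Big\|$$
within a factor $\lambda'$. Here $L$ is the $\ell_2\to\ell_1$ norm of the matrix with rows $D_j$.

Scale so that $1\le\max_j\|D_j\|\le2$, which gives $1\le L\le2n$. For a small constant $\beta$, put $r=\beta/n$ and $\zeta=\beta r/n$. Create $n$ clusters with $\hat z=\zeta$, $e^\delta=2$ and mean values $D_j$. Add one cluster with $\hat z=1$, $\delta=0$ and mean value $-\zeta\sum_jD_j$. All radii are $r$.

Then $\hat o_\emptyset=0$ and $1\le\hat Z_\emptyset\le\bar Z_\emptyset\le1+2\beta$. The set $G_U(0)$ contains the centrally symmetric set $\sum_j[0,\zeta/4]D_j$, whose radius is $\zeta L/8$. It lies within distance $3\beta\zeta/4$ of that set. By (8),
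$$\frac{\zeta L}{8(1+2\beta)}\le\operatorname{rad}(\emptyset)\le\frac{\zeta L}8(1+6\beta).$$

Take a geometric grid of tolerances, with ratio $1+\beta$, covering this range for all $L\in[1,2n]$. Every grid point has $\eta=O(\beta)$. Run the supposed algorithm on the summaries until it stops or requests an expansion.

If $\varepsilon\ge\operatorname{rad}(\emptyset)$, then $\mathrm{OPT}_\varepsilon=0$, so it stops without reading. If it stops without reading, then $\operatorname{rad}(\emptyset)\le\lambda\varepsilon$. The smallest such grid point therefore determines $L$ within a factor $\lambda(1+O(\beta))$. For small $\beta$, this implies P = NP. ∎

### C.2 Proof of Theorem 5.1(b)–(d)

In these constructions all actual values are zero, so the two kinds of summary coincide. When all radii are $1$, Theorem 3.1(c) gives $\operatorname{rad}(S)=\rho_S$, and (3) holds.

**(b)** Put $b=4c$, and take $\zeta>0$ small in terms of $J$ and $\varepsilon$. For $j=1,\dots,J$, level $j$ consists of $b^j$ identical clusters. They have radius $1$, total $\hat z$ equal to $\zeta^{J+1}$, and $\cosh\delta=\zeta^{j-J-1}$. Run the algorithm on the flat cache.

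We show by induction that after $j\le J-1$ rounds it has expanded at most $b^{j+1}/2$ clusters. This is clear for $j=0$. Before round $j$, the induction hypothesis leaves at least half of level $j$ unread. Making those clusters extreme does not change the requests in round $j$. In the modified cache, expanding levels $1,\dots,j$ gives
$$\rho_S\le\frac{2\zeta^{j+1}}{\zeta^j/2}=4\zeta\le\varepsilon .$$
Hence $\mathrm{OPT}_\varepsilon\le2b^j$ there, and the total number of requests is at most $2cb^j=b^{j+1}/2$.

After at most $J-1$ rounds on the flat cache, half of level $J$ is thus unread. Then $\sum_U\hat z_C\cosh\delta_C\ge\zeta^J/2$, while the expanded mass is at most $J\zeta^{J+1}$. Since every $\tanh\delta_C\ge\sqrt{1-\zeta^2}$,
$$\rho_S\ge\frac{\sqrt{1-\zeta^2}}{1+2J\zeta}>\frac12>\lambda\varepsilon .$$
So at least $J$ rounds are needed, and $m\le2b^J$.

**(c)** Take $\varepsilon<1/(6\lambda)$ and $m=2n$ clusters with $\hat z=1$, where $n$ is even. Half have radius $1$ and $e^\delta=2$. The others have radius $e^{-\Delta}$ and $\delta=\Delta$.

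Suppose fewer than $n/2$ clusters of the flat cache have been read. Make the unread clusters of the first kind extreme, with values $\pm u$ on their halves for a unit vector $u$. The choices $u$ and $-u$ give opposite outputs of norm at least $(3n/8)/(9n/4)=1/6$. So the algorithm must read at least $n/2$ clusters.

Choose a cluster of the second kind outside its first $n/2$ reads, and make it extreme with zero values. The algorithm still makes those reads. Yet reading this one cluster confines the output to a ball of radius $5n/(4\cosh\Delta)$. This is at most $\varepsilon$ for large $\Delta$.

**(d)** Take all radii equal to $1$, so that $\varepsilon=\eta$. Use many identical clusters with $\hat z=1$ and a large $\delta$. Add one cluster with deviation bound $0$, choosing its mass so that the threshold in (16) equals $k\sinh\delta$.

An extreme cluster has gain $\sinh\delta$, a flat one has gain $(1-\eta\tanh(\delta/2))\sinh\delta$, and the added one has gain $0$. On the flat cache, the algorithm therefore needs at least
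$$\ell=\Big\lceil\frac k{1-\eta\tanh(\delta/2)}\Big\rceil$$
reads. For large $\delta$, this equals $\lceil k/(1-\eta)\rceil$. Make $k$ of the identical clusters outside its first $\ell$ reads extreme. It still makes those reads, while $\mathrm{OPT}_\varepsilon=k$. ∎

### C.3 Proof of Proposition 5.2

**(a)** Take $m=2d_v$ clusters with $\hat z=1$ and $e^\delta=2$, whose mean values are the signed coordinate vectors. Put $r_C=r=d_v^{-1/2}$ and $V_C^2=1+r^2$. The first terms of (1) alone contribute at least $2/5$.

Here $\hat o_\emptyset=0$ and $w(U)=w'(U)=3mr/4$. Since $\sum_j\sqrt{X_{jj}}\le\sqrt{d_v}$, we have $\Lambda_U(0)\le mr/4$. Using $\psi_C(s)\le w_C+h_Cs/2$ gives $E_\emptyset\le E'_\emptyset\le r$.

**(b)** Use a flat cache with zero values and all $V_C=1$. Take $m-2$ identical clusters with $\delta=\varepsilon$ and total $\hat z$ equal to $1$. Add clusters $C_1,C_2$ with $\hat z=\zeta$, $\cosh\delta_{C_1}=\zeta^{-2}$ and $\cosh\delta_{C_2}=\zeta^{-1}$. By Theorem 3.1(c), expanding these two gives $\operatorname{rad}(S)\le\tanh\varepsilon\le\varepsilon$.

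As $\zeta\to0$, we have $R_{C_2}\le2\zeta$, while every other score stays bounded away from zero. So $C_2$ is ranked last. While it is unread, making it extreme with values $\pm u$ and reversing $u$ shows that
$$\operatorname{rad}(S)\ge\frac{\sqrt{1-\zeta^2}}{2+\zeta}>\frac13>\varepsilon$$
for small $\zeta$. All $m$ clusters must therefore be expanded. ∎
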